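# Two-sided bounds for the cut time in the sub-Riemannian problem on regular solvable three-dimensional Lie groups with positive determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the contact sub-Riemannian problem on the groups $\mathbb R\times_\rho\mathbb R^2$, $\rho_z=e^{z\theta}$, with $\det\theta>0$ and $\operatorname{tr}\theta\neq0$. Da Silva, Quispe Tusco, Grama and Novaes bounded the cut time from above by the period $\tau$ of a perturbed pendulum. We prove that every geodesic satisfies $t_{\rm cut}\ge(\tau^{-2}+K\det\theta)^{-1/2}$, with $K$ an absolute constant. We then determine, up to absolute factors, the smallest and the largest cut time among the geodesics of any given finite period. They saturate at two scales, explicit in the eigenvalues of $\theta$, whose ratio can be arbitrarily large. For the larger scale we also find the exact asymptotic constants at both ends of the family of groups.

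## 1 Introduction

Left-invariant contact structures on three-dimensional Lie groups, classified in [2], are among the few sub-Riemannian structures whose cut time can be studied globally. It is known for the Killing metrics on the simple groups [5], on $\mathrm{SE}(2)$ [12], on $\mathrm{SH}(2)$ [8] and on the affine-additive group [7]. In all these cases the geodesics are given by elementary or elliptic functions.

Da Silva, Quispe Tusco, Grama and Novaes [10] studied the regular groups $G(\theta)=\mathbb R\times_\rho\mathbb R^2$, those with $\det\theta\cdot\operatorname{tr}\theta\ne0$, where such formulas are in general unavailable. Using discrete symmetries they proved that $t_{\rm cut}\le\tau$, where $\tau\in(0,+\infty]$ is the period of the vertical part of the Hamiltonian system. They asked when equality holds, expecting the answer to depend on the eigenvalues of $\theta$.

Equality holds on the affine-additive group [7], which corresponds to $\det\theta=0$, and in the related Riemannian problem on Sol [9]. For the rotating pendulum on $\mathrm{SE}(2)$, the cut time lies between $\tau/2$ and $\tau$ and is constant along each orbit [12]. On the regular groups, the only lower estimate we have found in the literature is the expansion of the cut time of short geodesics [1, 11]. It concerns a fixed structure in the limit $\tau\to0$.

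Here we determine how far the bound of [10] can be improved, in both directions, when $\det\theta>0$. We first show that there is an absolute constant $K$ such that every geodesic, periodic or not, satisfies
$$\frac1{\tau^2}\le\frac1{t_{\rm cut}^2}\le\frac1{\tau^2}+K\det\theta .\tag{1.1}$$

Next, let $m(\tau)$ and $M(\tau)$ be the infimum and the supremum of the cut time over the geodesics of period $\tau$. These are the best bounds that can be written in terms of the period. Let $\alpha\ge\beta>0$ be the absolute values of the real parts of the eigenvalues of $\theta$, and put
$$T_-=\frac1{\sqrt{\det\theta}}\log\Big(2+\frac{\sqrt{\det\theta}}{|\operatorname{tr}\theta|}\Big),\qquad T_+=(\alpha\beta^2)^{-1/3}.$$
We prove that, for every finite $\tau$,
$$m(\tau)\asymp\min\{\tau,T_-\},\qquad M(\tau)\asymp\min\{\tau,T_+\},\qquad \tau-m(\tau)\asymp\min\{\tau,\tau^3\det\theta\}.\tag{1.2}$$
Throughout, the constants implicit in $\lesssim$ and $\asymp$ are absolute; in particular they do not depend on $\theta$. The last relation shows that the error term in (1.1) has the right order when $\tau^2\det\theta\le1$. Finally,
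$$\frac{\sup_{\tau<\infty}M(\tau)}{T_+}\longrightarrow
\begin{cases}4/\pi&\text{as }(\operatorname{tr}\theta)^2/\det\theta\to0,\\ (48\pi)^{1/3}&\text{as }(\operatorname{tr}\theta)^2/\det\theta\to\infty.\end{cases}\tag{1.3}$$
In both limits $T_+/T_-\to\infty$. So, in contrast with $\mathrm{SE}(2)$, the cut time can vary by an arbitrarily large factor along a single orbit of the pendulum.

We use Hill intervals and Hamilton–Jacobi calibrations, as Bravo-Doddoli and Montgomery do for jet spaces [6]. Fitting the calibration to the strip occupied by a closed curve goes back to Schmidt's proof of the isoperimetric inequality [13]. The main step in the proof of (1.1) is to compare two minimizers with common endpoints through the heights that they reach.

Section 2 fixes the notation and the basic inequality. Section 3 contains estimates for the pendulum that are uniform in $\theta$. In Section 4 we exclude early Maxwell points and obtain (1.1), and in Section 5 we construct conjugate points. Section 6 treats the two degenerate regimes and completes the proofs of (1.2) and (1.3).

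## 2 Preliminaries

### 2.1 The groups and their geodesics

Let $\theta$ be a real $2\times2$ matrix with $\delta:=\det\theta>0$ and $k:=\operatorname{tr}\theta\neq0$, and let $\eta\in\mathbb R^2$ be such that $\eta,\theta\eta$ are independent. The product in $G(\theta)$ is $(z,w)(z',w')=(z+z',w+\rho_zw')$. Horizontal curves and their lengths are given by
$$\dot z=u_1,\qquad\dot w=u_2\rho_z\eta,\qquad L=\int\sqrt{u_1^2+u_2^2}\,dt .$$
Up to isometry and scaling, this is the only left-invariant contact structure on $G(\theta)$ [10, Lemma 2.3]. Replacing $\theta$ by $s\theta$ divides lengths by $|s|$ and does not affect our statements. We therefore assume $k>0$.

Unit speed geodesics have $(u_1,u_2)=(\cos\varphi,\sin\varphi)$, where
$$\dot\varphi=r,\qquad\dot r=(kr-\delta\sin\varphi)\cos\varphi .$$
Those issuing from $g_0=(0,0)$ are written $\mathrm{Exp}(\lambda,t)$, with $\lambda=(\varphi,r)\in C=\mathbb S^1\times\mathbb R$. The period $\tau$ is set equal to $+\infty$ on equilibria and non-periodic orbits. We use the following known facts.

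- The function $\tau:C\to(0,+\infty]$ is continuous, tends to $0$ as $|r|\to\infty$, and satisfies $t_{\rm cut}\le\tau$ [10, Proposition 3.2 and Theorem 4.10].
- Minimizers exist and are geodesics, $t_{\rm cut}>0$, and a geodesic does not minimize beyond a conjugate point [3].

Give $\mathbb R^2$ the norm for which $\eta,\theta\eta$ are orthonormal. Moving with $u_1=0$ at the two heights $0$ and $\min\{1,|w|^{1/2}\}$ shows that
$$d(g_0,(z,w))\le K'\big(|z|+|w|+|w|^{1/2}\big),\tag{2.1}$$
where $K'$ is uniform for $\delta\le1$ and bounded $k$.

### 2.2 Profiles and calibrations

Let $\mathcal F$ be the space of functions $h(z)=\langle p,\rho_z\eta\rangle$, $p\in(\mathbb R^2)^*$. These are the solutions of $h''=kh'-\delta h$. For a horizontal curve $\gamma$ put
$$\langle h,\gamma\rangle=\int u_2\,h(z)\,dt .$$
Two curves with the same initial point and the same final height $z$ have the same final point if and only if these pairings agree for all $h\in\mathcal F$. A *competitor* of $\gamma$ is a horizontal curve with the same endpoints. The *range* of a curve is the interval of its heights, and $z_0,z_1$ are its initial and final heights.

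Write $\mu_h=\sqrt{1-h^2}$. If $\tilde\gamma$ is a competitor of $\gamma$ and $|h|\le1$ on the range of $\tilde\gamma$, the Cauchy–Schwarz inequality gives
$$L(\tilde\gamma)\ge\langle h,\gamma\rangle+\int_{\tilde\gamma}\mu_h\,|dz| .\tag{2.2}$$
At unit speed, equality forces $u_2=h(z)$ along $\tilde\gamma$.

Each geodesic has a *profile* $f\in\mathcal F$, with $\sin\varphi=f(z)$ and $r=f'(z)$. We write $\mu=\mu_f=|\dot z|$. Since $\ddot z=-ff'$, an arc $\gamma$ of length $t$ satisfies
$$I_\gamma:=\langle f,\gamma\rangle=\int_\gamma f^2dt,\qquad t=I_\gamma+\int_\gamma\mu\,|dz|,\qquad\langle f',\gamma\rangle=\dot z(0)-\dot z(t).\tag{2.3}$$
The isometry $w\mapsto-w$ changes the sign of $f$.

The *Hill interval* $J$ is the component of $\{|f|\le1\}$ containing the range of the geodesic, and $|J|$ is its width. The case $f=0$ gives the vertical lines, which minimize forever. If $f\ne0$, then $f$ is unbounded at $+\infty$ and its critical points are strict local maxima of $|f|$. Thus $J=[a,b]$ or $J=(-\infty,b]$, with $f'\neq0$ at the endpoints. These are the *turning points*, where $\dot z$ changes sign. Moreover,
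$$(f'^2+\delta f^2)'=2kf'^2\ge0.\tag{2.4}$$
If $J=[a,b]$, it follows that $f'$ does not vanish on $J$, so the pendulum rotates. We then normalize $f(a)=-1$ and $f(b)=1$. If $J$ is unbounded, the geodesic turns at most once and $\tau=+\infty$.

An arc of length at most $\tau$ crosses almost every height between $z_0$ and $z_1$ once, and almost every other height of its range twice. An endpoint of its range other than $z_0,z_1$ is a turning point.

Let $U,V\in\mathcal F$ satisfy $U(0)=V'(0)=1$ and $U'(0)=V(0)=0$. Then
$$f(z+s)=U(s)f(z)+V(s)f'(z),\qquad U'=-\delta V,\qquad V'(s)=e^{ks}-\delta\int_0^se^{k(s-x)}V(x)\,dx .$$
Put $E(s)=(e^{ks}-1)/k$. Since $V>0$ on $(0,\pi/\sqrt\delta)$, we get, for either sign of $k$,
$$0\le V(s)\le E(s),\qquad V'(s)\ge e^{ks}-\delta sE(s)\qquad(0\le s\le\pi/\sqrt\delta).\tag{2.5}$$
Integrating the first bound, and changing the sign of $k$ for $s<0$, gives
$$1-U(s)\le\delta\,\frac{e^{ks}+e^{-ks}-2}{k^2}\qquad(|s|\le\pi/\sqrt\delta).\tag{2.6}$$

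We also need the analogue of Bishop's density theorem [4].

**2.1 Lemma:** *If $T=t_{\rm cut}(\lambda)<\infty$, then $(\lambda,T)$ is a limit of pairs $(\lambda',t')$ defining minimizers whose endpoints are joined by a second minimizer.*

**Proof:** We may assume that $q=\mathrm{Exp}(\lambda,T)$ is reached by only one minimizer. Since $t_{\rm cut}\le\tau$, the minimizing pairs $(\lambda',t')$ of points $q'$ near $q$ stay in a compact set. Hence they tend to $(\lambda,T)$ as $q'\to q$. If they were unique for all $q'$ near $q$, the map $q'\mapsto(\lambda',t')$ would be continuous and injective, hence open by invariance of domain. Then $(\lambda,T+\varepsilon)$ would be minimizing for small $\varepsilon>0$, a contradiction. $\Box$

## 3 Uniform estimates for the vertical part of the Hamiltonian system

### 3.1 The periodic orbits

On a periodic orbit write $r=R(y)$, where $y=f(z)\in[-1,1]$. Then
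$$R'=k-\frac{\delta y}R,\qquad\tau=\int_0^{2\pi}\frac{d\varphi}{R(\sin\varphi)},\qquad|J|=\int_{-1}^1\frac{dy}R .$$
By (2.4), every value $r_0=R(-1)>0$ occurs. Distinct solutions do not cross, so $\tau$ and $|J|$ are strictly decreasing in $r_0$. In particular, up to the sign of $f$, there is one orbit of each finite period. Put
$$\ell(y)=r_0+k(1+y),\qquad\Omega^2=r_0(r_0+2k),\qquad I=\int_0^\tau f^2dt .$$
Let $\nu(y)=\sqrt{1-y^2}$ for $y\le0$, and $\nu(y)=1$ for $y\ge0$.

**3.1 Lemma:** *On a periodic orbit, $R$ is concave, $R(-y)\le R(y)$ for $y\ge0$, and*
$$\sqrt{\ell^2+\delta(1-y^2)}\le R\le\ell+\sqrt\delta\,\nu,\tag{3.1}$$
$$\Omega\le\frac{2\pi}\tau\le\Omega+\sqrt\delta,\qquad|J|<\frac\pi{\sqrt\delta},\qquad r_0\le\frac{\sqrt\delta}{\sinh(\sqrt\delta\,\tau/2\pi)},\qquad I\ge\frac\tau2 .\tag{3.2}$$
*If a geodesic is not periodic, then $f'<R(f)$ on its Hill interval, for every $r_0>0$.*

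**Proof:** The function $Q=f'^2-ff''$ satisfies $Q'=kQ$, so it is positive when $f$ has a zero. Concavity follows from $R-yR'=Q/R$ and $R''=-\delta Q/R^3$.

The function $Y=R^2-\delta(1-y^2)$ satisfies $Y'=2kR\ge2k\sqrt Y$ and $Y(-1)=r_0^2$. This gives $R(-y)\le R(y)$ and the lower bound in (3.1). The upper bound follows by integrating $(R-\ell)'=-\delta y/R$.

We have $\int_0^{2\pi}d\varphi/\ell(\sin\varphi)=2\pi/\Omega$. Also $\ell\ge\Omega\nu$, because $\ell^2-\Omega^2(1-y^2)=((r_0+k)y+k)^2$. This proves the first relation in (3.2). The next two follow from $R^2\ge r_0^2+\delta(1-y^2)$, using $\sin\psi\ge2\psi/\pi$ on $[0,\pi/2]$. The function $1/R(y)+1/R(-y)$ is even and convex, hence increasing in $|y|$, so Chebyshev's integral inequality gives $I\ge\tau/2$.

Finally, if $f'(z)\ge R(f(z))$ at a point of a Hill interval, then equality holds for some possibly larger $r_0$. The geodesic is therefore periodic. $\Box$

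At an instant of a periodic geodesic where $f<0$, let $t_1$ be the time to the nearest passage through $a$, and $t_2$ the time to the nearest zero of $f$.

**3.2 Lemma:** *We have $t_1+t_2\ge\tau/4$ and*
$$\mu\le2\min\Big\{\frac1{kt_2},\,e^{-\sqrt\delta\,t_2}\Big\},\qquad\frac r\mu\le\frac2{t_1}+\frac2{t_2}+\sqrt\delta .$$
*The time spent in $\{f\ge0\}$ during one period is at most $\pi/k$, and is also $\lesssim T_-$.*

**Proof:** The first claim follows from $R(-y)\le R(y)$, and the last from $R^2\ge k^2+\delta\cos^2\varphi$ for $y\ge0$.

By symmetry, consider an ascending piece and put $\psi=\varphi+\pi/2\in(0,\pi/2)$, so that $\mu=\sin\psi$. By (3.1), $\dot\psi$ is at least each of $r_0$, $k(1-\cos\psi)$ and $\sqrt\delta\sin\psi$. Integrating,
$$r_0t_1\le\psi\le2\mu,\qquad\cot(\psi/2)\ge kt_2,\qquad\tan(\psi/2)\le e^{-\sqrt\delta\,t_2}.$$
Now use $\mu\le2\tan(\psi/2)$ and $r\le r_0+k\mu^2+\sqrt\delta\,\mu$. $\Box$

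### 3.2 Behavior near the turning points

For any geodesic put
$$\Theta=\sqrt{\delta+\tau^{-2}},\qquad P=\frac{ff'}\mu+k\mu=k\mu-\mu'.$$

**3.3 Lemma:** *There is an absolute constant $c_1\in(0,1/4)$ such that $P\ge\sqrt\delta$ within time $c_1/\Theta$ of a passage through $b$, and $P\le-\sqrt\delta$ within time $c_1/\Theta$ of a passage through $a$.*

**Proof:** Put $X=f'/\mu$. Along an ascending piece, a direct computation gives
$$\dot P=X^2-\delta f^2,\qquad X^2-P^2=(f'-kf)^2-k^2 .$$
We claim that $|X|\lesssim|P|+\Theta$. Changing the sign of $f$ if necessary, assume $X\ge0$ at the point considered. If $f\ge1/2$, then $X\le2P$. Otherwise Lemma 3.1 gives
$$-k\le f'-kf\le k+r_0+\sqrt\delta\,\nu(f),$$
where $r_0=\Omega=0$ in the non-periodic case. Since $k\nu(f)\le2k\mu\le2(|P|+X)$, we obtain
$$X^2\le P^2+(\Omega+\sqrt\delta)^2+4\sqrt\delta\,(|P|+X).$$
The claim follows from $\Omega\le2\pi/\tau$.

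Consequently $\big|\frac d{dt}\arctan(P/\Theta)\big|\lesssim\Theta$. As $P\to+\infty$ at $b$ and $P\to-\infty$ at $a$, the lemma follows. $\Box$

## 4 Maxwell points and a lower bound for the cut time

### 4.1 Short arcs

We call a geodesic arc *short* if its length is at most $c_1/\Theta$.

**4.1 Lemma:** *Let $\gamma$ be a short arc that contains a turning point. Let $\tilde\gamma$ be a competitor whose range misses this point and has width at most $|J|$. Then $L(\tilde\gamma)>L(\gamma)$.*

**Proof:** Since $t=L(\gamma)<\tau/4$, the arc turns only once. Suppose it turns at $b$, and let $b-s$ be the largest height of $\tilde\gamma$, so that $0<s\le b-z_i\le t$. Then $|f(\cdot+s)|\le1$ on the range of $\tilde\gamma$. By (2.2) and (2.3),
$$L(\tilde\gamma)\ge\Phi(s):=U(s)I_\gamma+\sum_{i=0,1}\Big(V(s)\mu(z_i)+\int_{z_i+s}^b\mu\,dz\Big),\qquad\Phi(0)=t .$$
Lemma 3.3 gives $\mu'\le k\mu-\sqrt\delta$ on the range of $\gamma$. Hence $\mu(z_i+x)\le e^{kx}\mu(z_i)-\sqrt\delta\,E(x)$ for $0<x\le s$. With (2.5),
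$$\Phi'(x)=-\delta V(x)I_\gamma+\sum_i\big(V'(x)\mu(z_i)-\mu(z_i+x)\big)\ge E(x)\big(2\sqrt\delta-3\delta t\big)>0 .$$
If the arc turns at $a$, apply the same computation after the reflection $z\mapsto-z$, which changes the signs of $k$ and $P$. $\Box$

### 4.2 Arcs of orbits with small period

Let $f$ be a periodic profile. Every compact interval $J'$ with $0<|J'|\le|J|$ is the Hill interval of a profile
$$g=c\,f(\cdot+s),\qquad c\ge1,\qquad J'+s\subset J,$$
and $c>1$ when $|J'|<|J|$. Put
$$A(c)=2\int_{J'}\mu_g\,dz,\qquad D=A(c)+c\,U(s)I-\tau,\qquad W=1-fg-\mu_f\mu_g .$$
On $J\cap J'$ we have $0\le W\le2$, and $W$ vanishes exactly where $f=g$.

**4.2 Lemma:** *There are absolute constants $c_2,K_2>0$ such that, if $\delta\tau^2\le c_2$, then*
$$D\ge-K_2\,\delta\tau^3\,W(z)\qquad\text{for every }z\in J\cap J'.$$
*The inequality is strict if $c>1$.*

**Proof:** Assume $\delta\tau^2\le1$. By Lemma 3.1, $\Omega\asymp1/\tau$ and $\Omega\ge\sqrt\delta$, so $R\le2\ell$. Put $x=c-1$ and $x_0=r_0/(r_0+k)$, and write
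$$D=D_0(c)-cI\,(1-U(s)),\qquad D_0(c)=A(c)+cI-\tau .$$

*The first term.* The orbit of $g$ is the graph of $R_c(y)=cR(y/c)$. By concavity, $R_c\ge R+xR(0)\ge R+xr_0/x_0$. We have $D_0(1)=0$ and
$$D_0'(c)=2\int_{-1}^1\Big(\frac1R-\frac1{cR_c}\Big)\frac{y^2\,dy}{\sqrt{1-y^2}} .$$
The integrand is nonnegative, and $R\le4r_0$ where $1+y\le x_0/2$. Keeping only this part of the integral,
$$D_0'(c)\gtrsim\frac{\sqrt{x_0}}{r_0}\cdot\frac x{x_0+x}\gtrsim\frac{\tau x}{x_0+x},\qquad\text{so}\qquad D_0(c)\gtrsim\frac{\tau x^2}{x_0+x}.\tag{4.1}$$

*The second term.* Put $y=f(z)$ and $y'=f(z+s)=g(z)/c$. Both $z$ and $z+s$ lie in $J$, so $|s|<\pi/\sqrt\delta$. Since $R\ge\ell$, we also have $k|s|\le|\log(\ell(y')/\ell(y))|$. Thus (2.6) gives
$$1-U(s)\le\delta\,\frac{(y-y')^2}{\ell(y)\ell(y')} .$$
From $2\ell(y)=(1-y)r_0+(1+y)(r_0+2k)$ we get $\ell(y)\ell(y')\ge\Omega^2(1-yy')/2$. Also $\ell(y)\ell(y')\ge r_0^2\ge\Omega^2x_0/2$. At the point $z$,
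$$1-yy'\ge\max\Big\{\frac xc,\frac{1-fg}2\Big\},\qquad|y-y'|\le|f-g|+\frac xc,$$
$$(f-g)^2=W\,(1-fg+\mu_f\mu_g)\le2W(1-fg).$$
Combining these inequalities,
$$cI\,(1-U(s))\lesssim\delta\tau^3\Big(cW+\frac{x^2}{cx_0+x}\Big)\lesssim\delta\tau^3\Big(W+\frac{x^2}{x_0+x}\Big).$$
In the last step we used $xW\le W$ for $x\le1$, and $xW\le4x^2/(x_0+x)$ for $x\ge1$. If $\delta\tau^2$ is small, the term containing $x^2$ is at most half of $D_0(c)$, by (4.1). $\Box$

**4.3 Lemma:** *Let $\gamma$ be an arc of length $t\le\tau$ of a geodesic with $\delta\tau^2\le c_2$. Let $\tilde\gamma$ be a competitor whose range misses a turning point of $\gamma$ and has width at most $|J|$. Then $L(\tilde\gamma)>t$ in each of the following cases:*

*(a) the range of $\tilde\gamma$ is contained in $J$;*

*(b) $\tau-t>K_2\delta\tau^3$.*

**Proof:** Let $\Gamma$ be the continuation of $\gamma$ on $[t,\tau]$, and let $J'$ be the range of $\tilde\gamma$ followed by $\Gamma$. Suppose the missed point is $b$; the other case is symmetric. Then $\Gamma$ does not reach $b$, so $J'$ is either the range of $\tilde\gamma$ or an interval $[a,b']\subset J$. Thus $b\notin J'$ and $|J'|\le|J|$.

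The interval $J'$ is not a point. Otherwise $t=\tau$ and $0=\langle f',\gamma\rangle=f'(z_0)\int_{\tilde\gamma}u_2\,dt$, which would give $I=\langle f,\tilde\gamma\rangle=0$.

Let $g$ be the profile fitted to $J'$ as above. The concatenated curve returns to its initial height, so it crosses $J'$ at least twice. Its pairing with $g$ is $cU(s)I$. Apply (2.2) to $\tilde\gamma$, and integrate $1=fg+\mu_f\mu_g+W$ along $\Gamma$. The result is
$$L(\tilde\gamma)-t\ge D+\int_\Gamma W\,dt .$$

In case (a), $J'\subsetneq J$, so $c>1$. As $g$ runs from $-1$ to $1$ on $J'$, it equals $f$ somewhere. Lemma 4.2 at that point gives $D>0$.

In case (b), apply Lemma 4.2 where $W$ is smallest on $\Gamma$:
$$D+\int_\Gamma W\,dt\ge\Big(1-\frac{K_2\delta\tau^3}{\tau-t}\Big)\int_\Gamma W\,dt .$$
This is positive, because $f$ and $g$ are distinct analytic functions. $\Box$

### 4.3 The lower bound

**4.4 Theorem:** *There is an absolute constant $K$ such that, on every regular group with $\det\theta>0$,*
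$$t_{\rm cut}(\lambda)\ge\big(\tau(\lambda)^{-2}+K\det\theta\big)^{-1/2}\qquad\text{for all }\lambda\in C .$$

**Proof:** Let $K$ be large and suppose the bound fails. By Lemma 2.1 and the continuity of $\tau$, there are distinct minimizers $\gamma_1,\gamma_2$ with common endpoints, length $t$ and periods $\tau_1\ge\tau_2\ge t$, such that
$$t^{-2}>\tau_1^{-2}+K\delta .\tag{4.2}$$
Here we used that (4.2) persists when the period increases. Let $Z_i\subset J_i$ be their ranges and Hill intervals, so that $|J_1|\ge|J_2|$.

If $\gamma_i$ is not short, then $c_1^2<1/K+t^2/\tau_i^2$. For large $K$ this implies
$$\tau_i\le2t/c_1\qquad\text{and}\qquad\delta\tau_i^2\le c_2 .\tag{4.3}$$
There are three cases.

*Case $Z_1\subsetneq Z_2$.* The range of $\gamma_1$ lies in $J_2$ and misses a turning point of $\gamma_2$. Apply Lemma 4.1 to $\gamma_2$ if it is short, and Lemma 4.3(a) otherwise. Either way $L(\gamma_1)>t$, a contradiction.

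*Case $Z_1\not\subset Z_2$.* The range of $\gamma_2$ misses a turning point of $\gamma_1$ and has width at most $|J_1|$. If $\gamma_1$ is short, Lemma 4.1 gives a contradiction. Otherwise (4.2) and (4.3) give
$$\tau_1-t>K\delta t^2\tau_1/2\ge Kc_1^2\,\delta\tau_1^3/8,$$
and Lemma 4.3(b) gives a contradiction for large $K$.

*Case $Z_1=Z_2$.* The two arcs cross almost every height equally often. So equality holds in (2.2) for the competitor $\gamma_2$ and the profile of $\gamma_1$, and the two profiles agree on $Z_1$. The arcs can then differ only by leaving $z_0$ in opposite directions, which makes $z_0$ interior to $Z_1$.

If $z_0\ne z_1$, both arcs must start by moving away from $z_1$, since they cross the intermediate heights only once. If $z_0=z_1$, then $\gamma_1$ contains both turning points and returns to $z_0$, so $t=\tau_1$. Both alternatives are contradictory. $\Box$

## 5 Conjugate points

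Consider a geodesic arc with $\dot z\ne0$ at both ends. Nearby arcs with the same initial point are parametrized by $(f,z_1)$. The endpoints are therefore conjugate if and only if the bilinear form
$$N(g,h)=\frac d{d\varepsilon}\Big|_{0}\langle h,\gamma_{f+\varepsilon g}\rangle,\qquad g,h\in\mathcal F,$$
computed with $z_0,z_1$ fixed, is degenerate.

This form is minus the Hessian of $f\mapsto\int_{\gamma_f}\mu_f|dz|$. It is thus symmetric, and additive under subdivision at non-turning heights. A piece without turning points contributes $\int gh\,\mu^{-2}dt$. Differentiating the last identity of (2.3) in the directions $f$ and $f'$ gives
$$N(f,f')=\Big[\frac1{\dot z}\Big]_0^t,\qquad N(f',f')=\Big[\frac{ff'}{\dot z}+k\dot z\Big]_0^t+\delta I_\gamma .\tag{5.1}$$

**5.1 Proposition:** *For every finite $\tau$, we have $\tau-m(\tau)\asymp\min\{\tau,\delta\tau^3\}$.*

**Proof:** The upper bound follows from Theorem 4.4. For the lower bound, remove an ascending piece $\Gamma$ from a full period. The remaining arc has
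$$N(g,h)=N_\tau(g,h)-\int_\Gamma gh\,\mu^{-2}dt,$$
where $N_\tau$ does not depend on $\Gamma$ and $N_\tau(f',f')=\delta I\ge\delta\tau/2$.

Consider the ascent from $a$ to the zero of $f$. On its middle third in time, Lemma 3.2 gives $r/\mu\le49\Theta$. Choose $\Gamma$ there, of duration
$$\Delta=\frac{\delta\tau}{2(49\Theta)^2}\le\frac\tau{12}.$$
Then $N(f',f')\ge0$.

Now let $\Gamma$ grow towards the whole ascent from $a$ to $b$. No nonzero $h\in\mathcal F$ vanishes at both $a$ and $b$, since $b-a<\pi/\sqrt\delta$. Hence $\int_\Gamma h^2\mu^{-2}dt$ increases to $+\infty$ for each $h\neq0$, and by compactness $N$ becomes negative definite. At some stage $N$ is degenerate, so $m(\tau)\le\tau-\Delta$. Finally, $\Delta\asymp\min\{\tau,\delta\tau^3\}$. $\Box$

**5.2 Proposition:** *There is an absolute constant $K_3$ with the following property. If $K_3T_-\le\tau<\infty$, then some arc of length less than $K_3T_-$, centered at a passage through $b$, has conjugate endpoints.*

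**Proof:** Put $\xi=\sqrt\delta/k$ and $T=BT_-$, where $B$ is a large absolute constant, and suppose $\tau\ge8T$. Let $\gamma_0$ be the arc centered at $b$ on which $f\ge0$. Its form $N_0$ satisfies
$$N_0(f,f)=\frac d{dc}\Big|_{1}\frac2c\int_0^1\frac{y^2\,dy}{R_c\sqrt{1-y^2}}=-2\int_0^1\Big(1+\frac Q{R^2}\Big)\frac{y^2\,dy}{R\sqrt{1-y^2}} .$$
Here $R\ge k$ and $0<Q/R^2\le1+\xi^2$. Thus
$$0<-N_0(f,f)\lesssim\delta^{-1/2}(2+\xi)^3 .$$

Extend $\gamma_0$ by time $T$ at both ends, obtaining an arc $\gamma$, and let $\mu_0$ be the value of $\mu$ at its endpoints. By Lemma 3.2,
$$\mu_0\le2(2+\xi)^{-B},\qquad k\mu_0\le2/T,\qquad I_\gamma\ge2T-4/\sqrt\delta .$$
Since $ff'<0$ at the endpoints, (5.1) gives, for large $B$,
$$N(f,f')=-2/\mu_0,\qquad N(f',f')\ge\delta T .$$

During the first $\delta^{-1/2}$ units of time we have $t_1,t_2\ge\delta^{-1/2}$. Hence $\dot\mu\le5\sqrt\delta\,\mu$ and $\mu\le e^5\mu_0$ there. For large $B$ it follows that
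$$N(f,f)=N_0(f,f)+\int_{\gamma\setminus\gamma_0}f^2\mu^{-2}dt\gtrsim\delta^{-1/2}\mu_0^{-2},$$
with a constant independent of $B$.

As $\sqrt\delta\,T\ge B\log2$, the form $N$ is positive definite for large $B$, whereas $N_0$ is not. Some centered arc between $\gamma_0$ and $\gamma$ therefore has a degenerate form. Its length is $\lesssim T_-$ by Lemma 3.2. $\Box$

## 6 The cut time of geodesics with large period

After scaling, a sequence of groups with $k/\sqrt\delta\to0$ or $k/\sqrt\delta\to\infty$ is of one of two types.

- **(E)** $\delta=1$ and $k\to0$. Here $T_-\sim\log(1/k)$ and $T_+=2/k$. We put $c_*=4/\pi$.
- **(H)** The eigenvalues are $1$ and $\sigma$, with $\sigma\to0^+$. Here $T_-\asymp\sigma^{-1/2}$ and $T_+=\sigma^{-2/3}$. We put $c_*=(48\pi)^{1/3}$.

Limits in this section are taken along such sequences, and the geodesic arcs may vary with the group.

### 6.1 Long minimizing arcs

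Suppose that $f\ne0$ has a zero. A *lobe* is the closure of a component of $\{f\ne0\}$. Since $Q>0$, the function $\log|f|$ is strictly concave on each lobe. For a turning point $z_e$, let $S$ be the largest interval containing $z_e$ on which $|f|$ is monotone. Below, $[z,z']$ denotes the interval between two points, in either order.

**6.1 Lemma:** *Let $z\in S\cap J$ and $z^*\in S$, and suppose that $c=|f(z^*)|$ is positive and at least $|f(z)|$. Then*
$$\int_{[z,z^*]}\mu_{f/c}\ \ge\int_{[z,z_e]}\mu+\Big(1-\frac1c\Big)\int_{[z,z_e]}\frac{f^2}\mu .\tag{6.1}$$
*Consequently, let an arc $\gamma$ turn at $z_e$, with $f\neq0$ along it. If a competitor attains its maximum of $|f|$ in the lobe of $z_e$, it is not shorter than $\gamma$.*

**Proof:** On $S$, the ratio $v=|f/f'|$ is an increasing function of $|f|$. The left side of (6.1), as a function $F(c)$, satisfies
$$c^2F'(c)=c\int_{|f(z)|/c}^1\frac{y\,v(cy)}{\sqrt{1-y^2}}\,dy,$$
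which increases with $c$. So $F$ is convex in the variable $-1/c$, and (6.1) is the tangent line inequality at $c=1$.

For the last claim, the maximum point $z^*$ lies in $S$, because the range of the competitor is an interval containing $z_0,z_1$. Apply (2.2) with $h=f/c$, then (6.1) with $z=z_0$ and $z=z_1$, and finally (2.3). $\Box$

**6.2 Lemma:** *In case (E), arcs $\gamma$ of length $t$ are eventually minimizing under either of the following assumptions:*

*(i) $\gamma$ turns at $z_e$, $\max_\gamma\mu\to0$, $(1+t)f'(z_e)^2\to0$ and $\limsup kt<8/\pi$;*

*(ii) $kt\to0$ and $e^{2t}|f'(b)|\to0$.*

**Proof:** Let $\tilde\gamma$ be a competitor, and let $c=|f(z^*)|$ be the maximum of $|f|$ on its range.

(i) By Lemma 6.1 we may assume that $z^*$ lies $n\ge1$ lobes away from $z_e$. Put $\omega=\sqrt{1-k^2/4}$. The maxima of $|f|$ on consecutive lobes have ratio $e^{\pi k/(2\omega)}$. On each lobe, $|f|$ equals its maximum times $(1+o(1))|\sin(\omega z+\phi)|$, for a fixed phase $\phi$. Since $(\log|f|)''\le-1/2$, the maximum on the lobe of $z_e$ is at most $\exp(f'(z_e)^2)$. Thus
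$$\log c\le f'(z_e)^2+(1+o(1))\,\pi kn/2 .$$

We have $c\ge1-o(1)$, and the lobes crossed completely have maximum at most $c$. So all $n+1$ lobes involved have maximum at most $(1+o(1))c$. Between $z_i$ and $z^*$ it follows that $\mu_{f/c}\ge|\cos(\omega z+\phi)|-o(1)$. It also follows that $z_0,z_1,z_e,z^*$ are within $o(1)$ of the midpoints of their lobes.

Each of the two trips, from $z_0$ to $z^*$ and from $z^*$ to $z_1$, therefore contributes at least $(2-o(1))n$ to $\int\mu_{f/c}|dz|$. Since $t-I_\gamma=\int_\gamma\mu|dz|\to0$, inequality (2.2) with $h=f/c$ gives
$$L(\tilde\gamma)-t\ge\Big(4-\frac{\pi kt}2-o(1)\Big)n>0 .\tag{6.2}$$

(ii) By (2.4), $|f'|\le|f'(b)|+\mu$ on $J$. Since $|\dot\mu|\le|f'|$, we get $\mu\le e^{2t}|f'(b)|\to0$ within time $2t$ of any turning point. If $\gamma$ turns, then (i) applies.

Suppose that $\gamma$ does not turn. If $c\le1$, use (2.2) with $h=f$. Otherwise $z^*\notin J$. We treat $z^*>b$, the case $z^*<a$ being symmetric, and we may assume $z_0\le z_1$.

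If $z^*$ is not in the lobe of $b$, then (6.2) holds again. Indeed, $\tilde\gamma$ crosses $[b,z^*]$ twice, and its crossing of $[z_0,z_1]$ contributes at least $t-I_\gamma$.

If $z^*$ is in the lobe of $b$, let $z_c$ be the lower end of that lobe and put $z=\max\{z_0,z_c\}$. Then $\int_z^bf^2/\mu\ge I_\gamma$. This is clear if $z=z_0$. If $z=z_c$, it holds because $f^2\ge1/2$ within time $2t$ of $b$. Now (2.2) and (6.1) give
$$L(\tilde\gamma)\ge\frac{I_\gamma}c+\int_{z_0}^b\mu\,dz+\Big(1-\frac1c\Big)I_\gamma\ge t .\qquad\Box$$

**6.3 Lemma:** *In case (H), let $\gamma$ be arcs of length $t$ of periodic geodesics, centered at a passage through $a$. If $r_0\to0$, $\max_\gamma\mu\to0$ and $\limsup\sigma^2t^3<48\pi$, then they are eventually minimizing.*

**Proof:** Write $f=B(e^{z-z_c}-e^{\sigma(z-z_c)})$. Since $f(a)=-1$, we have $B\ge1$, and hence
$$(1-\sigma)e^{z-z_c}\le f'-\sigma f\le r+\sigma$$
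along $\gamma$. By (3.1), $\max_\gamma r\to0$ and $1+f\le r$. Also $\int_\gamma r\,dt=2\arcsin\mu(z_0)\to0$ and $\sigma t\to0$. Therefore
$$z_c-z_0\to\infty,\qquad\int_\gamma e^{z-z_c}dt\to0,\qquad\int_\gamma(1+f)\,dt\to0 .\tag{6.3}$$

Suppose $\tilde\gamma$ is a shorter competitor, with largest height $b'$. By Lemma 6.1, $b'>z_c$. Here
$$U(s)=\frac{e^{\sigma s}-\sigma e^s}{1-\sigma}.$$
Let $s_0>0$ solve $U(s_0)=-1$, so that $\sigma e^{s_0}\to2$. Put $\bar z=b'-s_0$ and $g(z)=-U(z-\bar z)$. Then $|g|\le1$ on $(-\infty,b']$. Integrating $U'=-\sigma V$ gives
$$1+g(z)\le\frac\sigma{1-\sigma}\big(e^{z-\bar z}+(\bar z-z)_+\big),\qquad1+g(\bar z-x)\ge\sigma e^{-\sigma x}(x-1)\quad(x\ge0).$$

Put $H=(\bar z-z_0-1)_+\le t$. Along $\gamma$ we have $(\bar z-z)_+\le H+1+|J|$, and $|J|\lesssim\log(1/\sigma)$ by (3.1). From $1-fg\le(1+f)+(1+g)$ and (6.3),
$$\langle g,\gamma\rangle\ge t-(1+o(1))\,\sigma tH-o(1).$$

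Next, $g(b'+x)\to2e^x-1$ locally uniformly, and $\int_{-\infty}^0\sqrt{1-(2e^x-1)^2}\,dx=\pi$. Adding the contribution of the heights below $\bar z$,
$$\int_{z_0}^{b'}\mu_g\,dz\ge\pi-o(1)+(1-o(1))\,\tfrac23\sqrt{2\sigma}\,H^{3/2}.$$
The competitor crosses $[z_0,b']$ twice. The minimum of $\frac43\sqrt{2\sigma}H^{3/2}-\sigma tH$ over $H\ge0$ is $-\sigma^2t^3/24$. So (2.2) gives
$$L(\tilde\gamma)-t\ge2\pi-\frac{\sigma^2t^3}{24}-o(1)>0,$$
a contradiction. $\Box$

### 6.2 Shortcuts for the geodesics of constant height

**6.4 Lemma:** *In cases (E) and (H), if $t/T_+$ tends to a finite limit larger than $c_*$, then*
$$\limsup\big(d(g_0,(0,\pm t\eta))-t\big)<0 .$$

**Proof:** By symmetry it is enough to treat the sign $+$.

(E) Fix a small $\varepsilon>0$. For $k=0$, take the curve with $\dot z=\sin z$ and $u_2=\cos z$ from $z=\varepsilon$ to $z=\pi-\varepsilon$, and add a vertical segment at each end. It joins $g_0$ to $(\pi,X\eta)$, where $X=\int\cos^2z\,dt$, and has length at most $X+2+2\varepsilon$. By continuity and (2.1), for small $k$,
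$$d(g_0,(\pi/\omega,X\eta))\le X+2+3\varepsilon .$$
At height $\pi/\omega$ we have $\rho_z\eta=-e^{\pi k/(2\omega)}\eta$. Ascend in this way, travel at that height, and descend symmetrically. The total length is at most
$$2X+4+6\varepsilon+(t-2X)e^{-\pi k/(2\omega)}=t+4+6\varepsilon-\frac{\pi kt}2+o(1).$$
Since $\lim kt>8/\pi$, a small $\varepsilon$ gives the claim.

(H) Put $T=t/2$. For $s\in[-T,T]$ let
$$\zeta=\frac\sigma2(T^2-s^2),\qquad q=\frac{s^2-1}{s^2+1},\qquad z=\zeta+\log\frac{1+T^2}{1+s^2},\qquad u_2=\kappa\,q\,e^{-\sigma z}.$$
At $s=0$ insert a segment of constant height and signed length $x$. Since $\mathcal F$ is spanned by $e^{\sigma z}$ and $e^z$, this curve ends at $(0,t\eta)$ exactly when
$$\kappa\,(2T-4\arctan T)+xe^{\sigma z(0)}=2T,\qquad\kappa\int_{-T}^T\frac{q\,e^{-\sigma z-\sigma s^2/2}}{1+s^2}\,ds+x=2Te^{-z(0)} .$$
We have $\sigma z(0)\to0$ and $Te^{-z(0)}\to0$. By dominated convergence the integral tends to $\int_{\mathbb R}q/(1+s^2)\,ds=0$. So this linear system has a solution with $x\to0$ and $\kappa=1+(\pi+o(1))/T$.

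Since $\sigma\zeta=O(1/T)$, the squared speed is at most
$$1+\sigma^2s^2+4\sigma+q^2(\kappa^2e^{-2\sigma\zeta}-1)=1+\sigma^2s^2+q^2\Big(\frac{2\pi}T-2\sigma\zeta\Big)+o(1/T).$$
Using $\sqrt{1+y}\le1+y/2$ and $\int(1-q^2)\,ds=O(1)$, the length is at most
$$2T+2\pi-\frac{\sigma^2T^3}3+o(1)=t+2\pi-\frac{\sigma^2t^3}{24}+o(1).$$
This proves the claim, because $\lim\sigma^2t^3>48\pi$. $\Box$

### 6.3 The best bounds in terms of the period

**6.5 Theorem:** *Let the periods $\tau$ be finite. In case (H), and in case (E) provided that $\tau/T_-\to\infty$,*
$$\frac{M(\tau)}{\min\{\tau,c_*T_+\}}\longrightarrow1 .$$
*In particular, (1.3) holds.*

**Proof:** We pass to subsequences freely.

*Lower bound.* If $\tau$ is bounded, we are in case (H) and Theorem 4.4 suffices. Let $\tau\to\infty$, fix $\varepsilon\in(0,1)$, and take the arc centered at $a$ of length $t=(1-\varepsilon)\min\{\tau,c_*T_+\}$. By Lemma 3.2, the time spent in $\{f\ge0\}$ is $o(\tau)$. Hence $t_2\ge\varepsilon\tau/3$ along the arc, and $\max\mu\to0$. By (3.2), $r_0\to0$, and in case (E) also $(1+t)r_0^2\to0$. The arc is therefore eventually minimizing, by Lemma 6.2(i) or Lemma 6.3.

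*Upper bound.* We know that $M(\tau)\le\tau$. Suppose that periodic geodesics minimize on $[0,t]$, where $t=(c_*+\varepsilon)T_+$. Put $t'=\sqrt{T_-T_+}$, so that $t'/T_-\to\infty$ and $t'/t\to0$. By Proposition 5.2, there is no passage through $b$ during $[t'/2,t-t'/2]$. By Lemma 3.2, on $[t',t-t']$ we then have $f<0$ and $\mu\le2e^{-\sqrt\delta\,t'/4}$. In both cases this gives $t^2\max\mu\to0$.

Translate this part of the geodesic so that it starts at $g_0$. It has length $t-2t'$ and ends at $(o(1),-(t-2t')\eta+o(1))$. By (2.1) and Lemma 6.4 it is not minimizing, a contradiction. $\Box$

**6.6 Theorem:** *On every regular group with $\det\theta>0$, and with absolute constants,*
$$m(\tau)\asymp\min\{\tau,T_-\}\quad(0<\tau\le\infty),\qquad M(\tau)\asymp\min\{\tau,T_+\}\quad(0<\tau<\infty).$$

**Proof:** *Upper bound for $m$.* For finite $\tau$ it follows from $m\le\tau$ and Proposition 5.2. Now fix $\theta$ and let $\tau\to\infty$ in that proposition. The covectors stay bounded, and the conjugate times stay away from $0$ by Theorem 4.4. A limit of critical points of $\mathrm{Exp}$ is critical, so $m(\infty)\le K_3T_-$.

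For each remaining inequality, it suffices to show that every sequence $(\theta,\tau)$ has a subsequence along which it holds with some constant. We may thus assume that we are in case (E), in case (H), or that $\delta=1$ and $k$ stays in a compact subset of $(0,\infty)$. Theorem 4.4 gives
$$M(\tau)\ge m(\tau)\gtrsim\min\{\tau,\delta^{-1/2}\}.\tag{6.4}$$

*Lower bound for $m$.* By (6.4), only case (E) with $\Lambda=\min\{\tau,\log(1/k)\}\to\infty$ remains. From $R(1)^2=r_0^2+2k\int_{-1}^1R\,dy$ and Lemma 3.1,
$$f'(b)^2\lesssim r_0^2+k\lesssim e^{-\Lambda/\pi},$$
where $r_0=0$ for non-periodic geodesics. By Lemma 6.2(ii), all arcs of length $\Lambda/20$ are eventually minimizing.

*Lower bound for $M$.* By (6.4) and Theorem 6.5, only case (E) with $\tau\to\infty$ remains. On the arc centered at $a$ of length $t=\min\{\tau/4,T_+\}$ we have $t_2\ge\tau/8$, and $kt\le2<8/\pi$. By Lemma 3.2 and (3.2), Lemma 6.2(i) applies.

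*Upper bound for $M$.* We may assume $\tau\ge T_+$, so cases (E) and (H) follow from Theorem 6.5. In the compact case, let $K''$ denote constants depending on the compact set. A periodic arc of length $t$ from $g_0$ ends at $(z,w)$ with $|z|\le\pi$ and $|w|\le K''t$. Choose $0\le s\le K''\log(2+t)$ with $|\rho_{-s}w|\le1$. Since
$$(z,w)=(s,0)\,(0,\rho_{-s}w)\,(z-s,0),$$
inequality (2.1) gives $d(g_0,(z,w))\le K''\log(2+t)$. Minimizing periodic arcs therefore have bounded length. $\Box$

## 7 Conclusion and future work

When $\det\theta>0$, the period gives the cut time with relative error $O(\tau^2\det\theta)$, and for $\tau^2\det\theta\le1$ this order is attained on every orbit. Up to absolute factors, the period remains the right bound for all geodesics of a periodic orbit until $\tau$ reaches $T_-$, for some of them until it reaches $T_+$, and for none beyond that.

We have not computed the cut time of individual geodesics or the cut locus, and the groups with $\det\theta<0$ were not considered. Two further questions are the best value of $K$ in (1.1) and the analogue of (1.3) for $m$.
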